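# A DIRECT PROOF OF THE STABILITY THEOREMS OF LINEAR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, López, Parra, and Todorov described how a linear program in $\mathbb R^n$ with arbitrarily many constraints responds to uniform perturbations of its data. Their theorem on the optimal value characterizes upper semicontinuity at consistent problems and lower semicontinuity at bounded problems. It also gives local Lipschitz continuity when the strong Slater condition holds and the optimal set is nonempty and bounded. This note gives a short, self-contained proof of that theorem and of its two companions, on Hadamard well-posedness and on the optimal set mapping at solvable problems. Only convex combinations and compactness in $\mathbb R^n$ are used, with no separation theorem, Farkas lemma, or metric regularity theorem. Under the hypotheses of the Lipschitz statement, the resulting estimate is asymptotically sharp for the Chebyshev distance between problems.

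## 1. Introduction

Let $T$ be any nonempty set, and let $\Pi$ be the collection of all problems

$$\pi:\quad \operatorname{Inf}\ \{c'x \mid a_t'x\ge b_t,\ t\in T\},$$

with $x,a_t\in\mathbb R^n$, $b_t\in\mathbb R$, and $c\in\mathbb R^n\setminus\{0_n\}$. We write $\pi=(c,\sigma)$, where $\sigma$ is the system of constraints. The coefficients may depend on $t$ in any way and need not be bounded. Perturbations are measured by the extended distance

$$\delta(\pi_1,\pi_2):=\max\Big\{\|c^1-c^2\|_\infty,\ \sup_{t\in T}\|a^1_t-a^2_t\|_\infty,\ \sup_{t\in T}|b^1_t-b^2_t|\Big\}.$$

The feasible set, optimal value, and optimal set of $\pi$ are $F=\mathcal F(\pi)$, $v=\vartheta(\pi)$, and $F^*=\mathcal F^*(\pi)$. Objects attached to a problem $\pi_r$ carry the index $r$.

Cánovas, López, Parra, and Todorov [2], extending work of Brosowski [1] and Fischer [7] on continuous problems, showed that the stability of $\pi$ is governed by the lower semicontinuity of $\mathcal F$ and the boundedness of $F^*$. We take [2, Thm. 4.2], which concerns $\vartheta$, as their main theorem. Their overall classification also rests on [2, Thms. 4.3 and 5.1], so we prove all three, with no added hypothesis.

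The proof of the main theorem in [2] passes through the stability theory of inequality systems developed in [10] and [11]. The objective is adjoined as an extra constraint, which requires a second parameter space. An upper semicontinuity theorem and a uniform metric regularity lemma are then applied in that space. Solvability of nearby problems comes from a perturbation lemma for cones. The two companion theorems also use a dual form of the strong Slater condition and the nonhomogeneous Farkas lemma. A later proof of the Lipschitz statement [4] gives explicit constants by means of the distances to primal and dual inconsistency. Applications to robust optimization [5] quote the results of [2], [4], and [10].

Here we work directly with the function $g(x)=\sup_{t}(b_t-a_t'x)$. Three observations account for the savings.

- To compare two optimal values, it is enough to move one optimal point toward a Slater point. That Slater point need not be nearly optimal, so no regularity of the sublevel systems is needed.
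- The strong Slater condition fails exactly when $g\ge0$ everywhere. This inequality replaces the dual condition and every use of the Farkas lemma.
- Changing $c$ by $\pm x/\|x\|^2$ changes the cost of $x$ by exactly $\pm1$, and this perturbation is small when $x$ is far away. This gives both instability results caused by unboundedness.

Section 2 fixes the terminology, and section 3 contains three short lemmas. The main theorem and the theorem on well-posedness are proved in section 4, and the theorem on $\mathcal F^*$ in section 5. Section 6, which is not needed for these proofs, shows that our Lipschitz estimate is asymptotically exact. The individual devices have antecedents, which are identified at the ends of the sections. No proof below relies on a cited result.

## 2. Preliminaries

As in [2], $\Pi_c$, $\Pi_b$, and $\Pi_s$ are the sets of *consistent* ($F\neq\emptyset$), *bounded* ($v$ finite), and *solvable* ($F^*\ne\emptyset$) problems. An inconsistent problem has $v=+\infty$. The sublevel sets of $\pi$ are $L(\alpha):=\{x\in F\mid c'x\le\alpha\}$. The sets $F$, $F^*$, and $L(\alpha)$ are closed. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm.

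Let $\mathcal S$ be $\mathcal F$ or $\mathcal F^*$. At $\pi$, the mapping $\mathcal S$ is

- *lower semicontinuous* (lsc) if every open set meeting $\mathcal S(\pi)$ meets $\mathcal S(\pi_1)$ for all $\pi_1$ near $\pi$;
- *upper semicontinuous* (usc) if every open set containing $\mathcal S(\pi)$ contains $\mathcal S(\pi_1)$ for all $\pi_1$ near $\pi$;
- *closed* if $\pi_r\to\pi$, $x^r\in\mathcal S(\pi_r)$, and $x^r\to x$ imply $x\in\mathcal S(\pi)$.

If $\mathcal F$ is lsc at $\pi$ and $\pi_r\to\pi$, then each $x\in F$ is a limit of points $x^r\in F_r$. Indeed, $F_r\neq\emptyset$ for large $r$, and we can take its point nearest to $x$.

The *supremum function* of $\pi$ is the convex function

$$g(x):=\sup_{t\in T}\,(b_t-a_t'x)\in\ ]-\infty,+\infty],$$

so that $F=\{x\mid g(x)\le0\}$. The *strong Slater condition* (SS condition) says that $g(\bar x)<0$ for some $\bar x$, called an *SS element*. When $\delta:=\delta(\pi_1,\pi_2)$ is finite, Hölder's inequality gives

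$$g_1(x)\le g_2(x)+\delta\,(1+\|x\|_1),\qquad (c^1)'x\le (c^2)'x+\delta\,\|x\|_1. \tag{2.1}$$

Passing to the limit in one constraint at a time gives

$$\pi_r\to\pi,\quad x^r\in F_r,\quad x^r\to x\quad\Longrightarrow\quad x\in F,\quad (c^r)'x^r\to c'x. \tag{2.2}$$

We discard finitely many terms of a sequence when convenient. In particular, the perturbed cost vectors constructed below tend to $c$ and may therefore be assumed nonzero.

## 3. Feasible set mapping

The first lemma restores feasibility when an SS element is available.

**LEMMA 3.1.** *Suppose that $\delta(\pi_1,\pi_2)<\infty$, $x\in F_2$, and $g_1(\bar x)\le-\rho<0$. Put $s:=\delta(\pi_1,\pi_2)(1+\|x\|_1)$. Then*

$$z:=\frac{\rho x+s\bar x}{\rho+s}\in F_1 .$$

*Proof.* By (2.1), $g_1(x)\le s$. Convexity gives $(\rho+s)g_1(z)\le\rho s-s\rho=0$. $\square$

The second lemma covers the opposite case. For $y,u\in\mathbb R^n$, let

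$$\sigma[y,u]:=\{(a_t+u)'x\ge b_t+u'y,\ t\in T\}.$$

For fixed $y$ and $u$, the system $\sigma[y,\varepsilon u]$ tends uniformly to $\sigma$ as $\varepsilon\downarrow0$.

**LEMMA 3.2.** *Suppose that $\pi$ fails the SS condition, and let $y\in F$ and $u\in\mathbb R^n$. Then $y$ solves $\sigma[y,u]$, and every solution $x$ of this system satisfies $u'x\ge u'y$.*

*Proof.* The system says that $g(x)\le u'(x-y)$. We have $g(y)\le0$, and $g\ge0$ everywhere. $\square$

The third lemma supplies compactness.

**LEMMA 3.3.** *Let $\pi\in\Pi_c$ and $\alpha\in\mathbb R$.*

i. *If $F$ is bounded, then a single ball contains $F_1$ for all $\pi_1$ near $\pi$.*

ii. *If $F^*$ is nonempty and bounded, then a single ball contains $L_1(\alpha)$ for all $\pi_1$ near $\pi$.*

*Proof.* Otherwise there are $\pi_r\to\pi$ and points $x^r$ in $F_r$ (in $L_r(\alpha)$, for ii) with $\|x^r\|\to\infty$ and $x^r/\|x^r\|\to u\neq0_n$. Dividing $(a_t^r)'x^r\ge b_t^r$ by $\|x^r\|$ and taking limits gives $a_t'u\ge0$ for each $t$. Thus $x+\lambda u\in F$ for all $x\in F$ and $\lambda\ge0$, which is impossible in case i. In case ii, the inequality $(c^r)'x^r\le\alpha$ gives $c'u\le0$ in the same way. For $x\in F^*$ the whole half-line then lies in $F^*$, which is again impossible. $\square$

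The convex combination in Lemma 3.1 is the device behind Robinson's error bound [13]. The systems $\sigma[y,u]$ come from [2], where the conclusion of Lemma 3.2 is reached through the Farkas lemma. Lemma 3.3 is the classical recession argument (see [14, sect. 8]), and its first part also follows from [11, Cor. 3.2]. The supremum function is standard in this subject; see, for instance, [3].

## 4. Optimal value function and Hadamard well-posedness

The next result is [2, Thm. 4.2]. Its first part also includes the equivalences from [10, Thm. 3.1] that we need, since they fit into the same cycle of implications.

**THEOREM 4.1.** *Let $\pi\in\Pi_c$.*

i. *The following are equivalent:* (a) *the SS condition holds;* (b) *$\mathcal F$ is lsc at $\pi$;* (c) *$\vartheta$ is usc at $\pi$;* (d) *all problems near $\pi$ are consistent.*

ii. *For $\vartheta$ to be lsc at $\pi$, it is sufficient that $F^*$ be nonempty and bounded. When $\pi\in\Pi_b$, this is also necessary.*

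iii. *Suppose that $\mathcal F$ is lsc at $\pi$ and that $F^*$ is nonempty and bounded. Then there are $\eta,k>0$ such that any $\pi_1,\pi_2$ at distance less than $\eta$ from $\pi$ are solvable and satisfy*

$$|v_1-v_2|\le k\,\delta(\pi_1,\pi_2).$$

*Proof.* i. (a)$\Rightarrow$(b). Choose $\bar x$ and $\rho$ with $g(\bar x)<-\rho<0$. By (2.1), $g_1(\bar x)\le-\rho$ for $\pi_1$ near $\pi$. Given $x\in F$, Lemma 3.1 with $\pi_2=\pi$ provides $z\in F_1$, and $z\to x$ as $\pi_1\to\pi$.

(b)$\Rightarrow$(c). Let $\pi_r\to\pi$. Each $x\in F$ is a limit of points $x^r\in F_r$, so $\limsup_r v_r\le\lim_r(c^r)'x^r=c'x$. Take the infimum over $x\in F$.

(c)$\Rightarrow$(d). This holds because $v<+\infty$.

(d)$\Rightarrow$(a). For small $\varepsilon>0$ the system $\{a_t'x\ge b_t+\varepsilon,\ t\in T\}$ has a solution, and that solution is an SS element of $\pi$.

ii. Let $F^*$ be nonempty and bounded. If $\vartheta$ is not lsc at $\pi$, there are $\alpha<v$, $\pi_r\to\pi$, and $x^r\in L_r(\alpha)$. By Lemma 3.3(ii), $\{x^r\}$ has a cluster point. By (2.2), this point is feasible for $\pi$ and has cost at most $\alpha<v$, a contradiction.

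Now let $v$ be finite and let $F^*$ be empty or unbounded. There are $x^r\in F$ with $c'x^r\to v$ and $\|x^r\|\to\infty$. In the first case any minimizing sequence will do, since it has no cluster point, and in the second we choose the points in $F^*$. The problems $\pi_r:=(c-x^r/\|x^r\|^2,\ \sigma)$ tend to $\pi$, while $v_r\le c'x^r-1\to v-1$. So $\vartheta$ is not lsc at $\pi$.

iii. By part i we can fix $\bar x$ and $\rho$ with $g(\bar x)<-\rho<0$. Fix also $\alpha>c'\bar x$ and $\beta<v$. By (2.1), part ii, and Lemma 3.3(ii), there are $\eta,R>0$ such that $\delta(\pi_1,\pi)<\eta$ implies

$$g_1(\bar x)\le-\rho,\qquad (c^1)'\bar x\le\alpha,\qquad v_1\ge\beta,\qquad L_1(\alpha)\subset\{x\mid\|x\|_1\le R\}.$$

For each such problem, $L_1(\alpha)$ is compact and contains $\bar x$. Hence $\emptyset\ne F_1^*\subset L_1(\alpha)$.

Let $\pi_1,\pi_2$ be two such problems, put $\delta:=\delta(\pi_1,\pi_2)$, and take $x\in F_2^*$. With $s$ and $z$ as in Lemma 3.1, the inequality $v_1\le(c^1)'z$ and (2.1) give

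$$(\rho+s)v_1\le\rho\,(c^1)'x+s\,(c^1)'\bar x\le\rho\,(v_2+\delta\|x\|_1)+s\alpha .$$

Since $v_1\ge\beta$ and $s=\delta(1+\|x\|_1)$, it follows that

$$v_1-v_2\le\Big(\|x\|_1+\frac{\alpha-\beta}{\rho}\,(1+\|x\|_1)\Big)\,\delta. \tag{4.1}$$

By symmetry, $k:=R+(1+R)(\alpha-\beta)/\rho$ has the required property. $\square$

Following [2], a problem $\pi\in\Pi_s$ is *Hadamard well posed* (Hwp) if, whenever $x^*\in F^*$ and $\pi_r\to\pi$ with $\pi_r\in\Pi_b$, there are points $x^r\in F_r$ such that

$$x^r\to x^*\qquad\text{and}\qquad (c^r)'x^r-v_r\to0. \tag{4.2}$$

Let $\vartheta_b$ be the restriction of $\vartheta$ to $\Pi_b$. The next result is [2, Thm. 4.3].

**THEOREM 4.2.** *Let $\pi\in\Pi_s$.*

i. *Continuity of $\vartheta_b$ at $\pi$ is necessary for $\pi$ to be Hwp. It is sufficient when $\mathcal F$ is lsc at $\pi$.*

ii. *If $F^*$ is bounded, then $\pi$ is Hwp exactly when $\mathcal F$ is lsc at $\pi$ or $F$ is a single point.*

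iii. *If $\pi$ is Hwp and $F^*$ is unbounded, then $\mathcal F$ is lsc at $\pi$.*

*Proof.* i. The first condition in (4.2) gives $(c^r)'x^r\to v$, and so makes the second equivalent to $v_r\to v$. When $\mathcal F$ is lsc at $\pi$, the first condition can always be met.

ii and iii. If $F^*$ is bounded and $\mathcal F$ is lsc at $\pi$, then $\pi$ is Hwp by Theorem 4.1 and part i. If $F=\{x^*\}$ and $\pi_r\to\pi$ in $\Pi_b$, choose $x^r\in F_r$ with $(c^r)'x^r\le v_r+1/r$. This sequence is bounded by Lemma 3.3(i), and its only cluster point is $x^*$ by (2.2). Hence (4.2) holds.

By Theorem 4.1(i), it remains to show that $\pi$ is not Hwp when the SS condition fails and $F$ has more than one point.

Suppose first that $F$ is bounded. Take $x^*\in F^*$ and $y\in F\setminus\{x^*\}$, and put $u:=y-x^*$ and $\pi_r:=(c,\sigma[y,u/r])$. Then $\pi_r\to\pi$. By Lemmas 3.2 and 3.3(i), $F_r$ is nonempty and bounded for large $r$, so $\pi_r\in\Pi_b$. Moreover, $F_r$ lies in the closed half-space $\{x\mid u'x\ge u'y\}$, which does not contain $x^*$. Thus (4.2) is impossible.

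Suppose now that $F$ is unbounded. Take $y^r\in F$ with $\|y^r\|\to\infty$, and put

$$c^r:=c+y^r/\|y^r\|^2,\qquad \pi_r:=(c^r,\sigma[y^r,\varepsilon_rc^r]),$$

with $\varepsilon_r>0$ small enough that $\pi_r\to\pi$. By Lemma 3.2, $y^r$ is optimal for $\pi_r$. Hence $\pi_r\in\Pi_b$ and $v_r=c'y^r+1\ge v+1$. By part i, $\pi$ is not Hwp. $\square$

Part i of Theorem 4.2 is proved as in [2]. The last two constructions are shortened versions of those in [2], and the second no longer involves a recession direction of $F^*$. The chapter on stability and well-posedness in [9] is a further reference for this material.

## 5. Optimal set mapping

The same three lemmas give [2, Thm. 5.1].

**THEOREM 5.1.** *Let $\pi\in\Pi_s$. All continuity properties below are understood at $\pi$.*

i. *$\mathcal F^*$ is closed exactly when $\mathcal F$ is lsc or $F=F^*$.*

ii. *Upper semicontinuity of $\mathcal F^*$ implies its closedness, and the two are equivalent when $F^*$ is bounded.*

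iii. *$\mathcal F^*$ is lsc exactly when $\mathcal F$ is lsc and $F^*$ is a single point.*

*Proof.* i. Let $\pi_r\to\pi$, $x^r\in F_r^*$, and $x^r\to x$. By (2.2), $x\in F$ and $v_r\to c'x$. If $F=F^*$, then $x\in F^*$. If $\mathcal F$ is lsc, then $\vartheta$ is usc, so $c'x\le v$ and again $x\in F^*$.

If neither condition holds, then the SS condition fails and there is $y\in F\setminus F^*$. By Lemma 3.2, $y$ is optimal for every problem $(c,\sigma[y,c/r])$. These problems tend to $\pi$, so $\mathcal F^*$ is not closed.

ii. Let $\mathcal F^*$ be usc and let $x\notin F^*$. Some closed ball centered at $x$ misses $F^*$, and therefore misses $F_1^*$ for all $\pi_1$ near $\pi$. This proves closedness.

Conversely, let $F^*$ be bounded and $\mathcal F^*$ closed. If $\mathcal F^*$ is not usc, there are an open set $W\supset F^*$, problems $\pi_r\to\pi$, and points $x^r\in F_r^*\setminus W$. By part i and Theorem 4.1(i), either $F=F^*$, so that $F$ is bounded, or $\vartheta$ is usc, so that $x^r\in L_r(v+1)$ for large $r$. In both cases Lemma 3.3 gives a cluster point of $\{x^r\}$. This point lies outside $W$, yet closedness puts it in $F^*$, a contradiction.

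iii. Let $\mathcal F$ be lsc and $F^*=\{x^*\}$. By parts i and ii, an open set containing $x^*$ contains $F_1^*$ for all $\pi_1$ near $\pi$. By Theorem 4.1(iii), these sets $F_1^*$ are nonempty. Hence $\mathcal F^*$ is lsc.

Conversely, let $\mathcal F^*$ be lsc. Then all nearby problems are consistent, so $\mathcal F$ is lsc by Theorem 4.1(i). Suppose that $x^*\ne y^*$ both lie in $F^*$. Put $u:=y^*-x^*$ and $\pi_r:=(c-u/r,\sigma)$. Comparing any $x\in F_r^*$ with $y^*$ gives

$$u'(x-y^*)\ge r\,(c'x-v)\ge0 .$$

So every $F_r^*$ misses the open set $\{x\mid u'x<u'y^*\}$, which contains $x^*$. This contradicts lower semicontinuity. $\square$

The perturbations in parts i and iii, and the plan of part iii, are those of [2]. Table 5.1 lists the auxiliary material used in [2] and what takes its place.

TABLE 5.1. *Ingredients of the two proofs.*

| Purpose | In [2] | Here |
|---|---|---|
| Lower semicontinuity of $\mathcal F$, upper semicontinuity of $\vartheta$ | [10, Thm. 3.1] and [6, Chap. IX, Prop. 2] | Lemma 3.1 |
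| Lower semicontinuity of $\vartheta$, upper semicontinuity of $\mathcal F^*$ | [11, Cor. 3.2] in an enlarged parameter space | Lemma 3.3 |
| Solvability of nearby problems | Dual cones and [10, Lem. 4.2] | Lemma 3.3 |
| Lipschitz inequality | Uniform metric regularity of sublevel systems | Lemma 3.1 at one optimal point |
| Instability without the SS condition | Dual form of the condition and the Farkas lemma | Lemma 3.2 |

## 6. Sharpness of the Lipschitz estimate

The *Lipschitz modulus* $\operatorname{lip}\vartheta(\pi)$ is the upper limit of $|v_1-v_2|/\delta(\pi_1,\pi_2)$ as $\pi_1,\pi_2\to\pi$ with $\pi_1\neq\pi_2$. Inequality (4.1) is accurate enough to determine it.

**PROPOSITION 6.1.** *Suppose that $\pi$ satisfies the SS condition and that $F^*$ is nonempty and bounded. Put*

$$M:=\max_{x\in F^*}\|x\|_1,\qquad \kappa:=\inf_{g(\bar x)<0}\frac{c'\bar x-v}{-g(\bar x)} .$$

*Then, for the distance $\delta$, we have $\operatorname{lip}\vartheta(\pi)=M+\kappa(1+M)$.*

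*Proof.* By Theorem 5.1, $\mathcal F^*$ is usc at $\pi$. So the optimal points $x$ of problems tending to $\pi$ satisfy $\|x\|_1\le M+o(1)$, and (4.1) gives

$$\operatorname{lip}\vartheta(\pi)\le M+(1+M)(\alpha-\beta)/\rho.$$

Let $\alpha\downarrow c'\bar x$, $\beta\uparrow v$, and $\rho\uparrow-g(\bar x)$, and take the infimum over $\bar x$. This proves the upper bound.

For the lower bound, choose $x^*\in F^*$ and $w\in\{-1,1\}^n$ with $w'x^*=M$. Fix $\theta>0$ with $\theta(1+\kappa)\le1$ and $\theta M<1$. For small $\varepsilon>0$, consider

$$\begin{aligned}
\pi_1&:\ \operatorname{Inf}\,\{(c-\varepsilon(1-\theta)w)'x\mid(a_t-\varepsilon\theta w)'x\ge b_t+\varepsilon(1+\theta),\ t\in T\},\\
\pi_2&:\ \operatorname{Inf}\,\{(c-\varepsilon w)'x\mid a_t'x\ge b_t+\varepsilon,\ t\in T\}.
\end{aligned}$$

Both problems tend to $\pi$ as $\varepsilon\downarrow0$, and $\delta(\pi_1,\pi_2)=\varepsilon\theta$.

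Take $x\in F_1^*$. Since $|w'x|\le M+o(1)$, for small $\varepsilon$ we have $-g(x)\ge\varepsilon(1+\theta+\theta w'x)>0$. The definition of $\kappa$ then gives $c'x-v\ge\kappa\varepsilon(1+\theta+\theta w'x)$. Therefore

$$\frac{v_1-v}{\varepsilon}\ge\kappa(1+\theta)-(1-\theta-\kappa\theta)\,w'x\ge\kappa-M+\theta\,\big(M+\kappa(1+M)\big)-o(1).$$

Next let $\bar x$ be any SS element, and put $\rho:=-g(\bar x)$. For $\varepsilon\le\rho$, convexity shows that $x^*+(\varepsilon/\rho)(\bar x-x^*)\in F_2$. Hence

$$\frac{v_2-v}{\varepsilon}\le\frac{c'\bar x-v}{\rho}-M+O(\varepsilon).$$

As $\bar x$ is arbitrary, $\limsup_{\varepsilon\downarrow0}(v_2-v)/\varepsilon\le\kappa-M$. Subtracting, we obtain

$$\liminf_{\varepsilon\downarrow0}\frac{v_1-v_2}{\varepsilon\theta}\ge M+\kappa(1+M).\qquad\square$$

**EXAMPLE 6.2.** Consider $\operatorname{Inf}\{x\mid x\ge b\}$ in $\mathbb R$. Here $M=|b|$ and $\kappa=1$, so the modulus is $2|b|+1$. This agrees with differentiating $v_1=c^1b^1/a^1$ at $(c^1,a^1,b^1)=(1,1,b)$.

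An expression of the same form appears in [12] for the worst-case derivative of the value of a nondegenerate finite linear program, with the $\ell_1$ norm of the dual solution in place of $\kappa$. Lipschitz moduli for finite programs with fixed left-hand sides are studied in [8]. The result of [4] gives something that our compactness argument does not, namely an explicit size for the neighborhood on which its constant is valid.
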